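# SIMULATED ANNEALING OF LATTICE SYSTEMS AND ITS SIZE-INDEPENDENT COOLING CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-site Metropolis annealing of bounded nearest-neighbor costs in $\mathbb Z^d$, $d\ge2$, when the number of sweeps may not grow with the number of sites. For every nonincreasing temperature schedule and every time, one explicit integral test determines the worst-case excess cost per site up to constant factors. The upper bound holds for any number $q$ of values per site, and the matching lower bound is proved for $q\ge d2^{d+2}$. For such $q$, logarithmic cooling fails whatever its constant. The best rate for nonincreasing schedules is $(\log t)^{-1/d}$, and it is attained by a temperature of that same order.

The upper bound rests on a form of detailed order balance that does not depend on the size of the system. Among subgraph-closed classes of graphs of bounded degree, we show that a size-independent schedule succeeds precisely on the hyperfinite classes. For a spin glass with uniformly distributed couplings and fields, we find the necessary and sufficient cooling condition when $d\ge2$. We also prove that no nonincreasing schedule for this model beats the rate $(\log t)^{-2}$ of Huse and Fisher, and that this rate is attained when $d=1$.

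**Keywords:** Simulated Annealing, Cooling Schedules, Spin Systems, Residual Energy.

## 1 INTRODUCTION

Let a configuration $\sigma$ assign one of $q$ values to each of $n$ sites in $\mathbb Z^d$. Let its cost $W(\sigma)$ be a sum of terms with values in $[0,1]$, one for each site and one for each pair of neighbors. Simulated annealing changes one site at a time, moving from $\sigma$ to $\sigma'$ at rate

$$\epsilon(t)^{\max(0,\,W(\sigma')-W(\sigma))},\qquad \epsilon(t)=e^{-1/T(t)},$$

where the temperature $T(t)$ is nonincreasing. A unit of time is thus a fixed number of sweeps.

For a fixed finite chain, Connors and Kumar [1] rank the transitions by the powers $c$ for which their probability flows, weighted by $\epsilon(t)^c$, have infinite sum. They show that these orders of recurrence balance. They deduce that a global minimum is hit almost surely from every start exactly when $\sum_t\epsilon(t)^{d^*}=\infty$, where $d^*$ is Hajek's depth [2].

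Both $d^*$ and the time at which these asymptotics take over may grow with $n$. In applications such as image restoration [3], however, $n$ is huge, the number of sweeps is moderate, and the result is judged by its cost per site. We find the cooling condition for this regime.

Let $R(t)$ be the supremum of $(EW(\sigma_t)-\min W)/n$ over all such systems of all sizes, started uniformly at random. Define

$$I_t(\delta):=\int_0^t 1\{T(s)\le\delta\}\,\epsilon(s)^{\delta^{1-d}}\,ds,\qquad r(t):=\inf\{\delta\in(0,1]:I_t(\delta)\ge1\},\tag{1}$$

with $r(t)=1$ if the set is empty. Our main result, Theorem 4, is that for $d\ge2$ and $q\ge d2^{d+2}$,

$$c\,r(t)\le R(t)\le C\,r(t)\tag{2}$$

for every nonincreasing schedule and every $t$. The constants depend only on $d$ and $q$, and the upper bound needs no restriction on $q$. Under the hypotheses of (2) it follows that

(i) $R(t)\to0$ if and only if $T(t)\to0$ and $\int_0^\infty\epsilon(t)^c\,dt=\infty$ for *every* $c$;

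(ii) the classical schedule $T(t)\sim\rho/\log t$, with $\rho\ge1$, leaves a permanent excess of order $\rho^{-1/(d-1)}$;

(iii) the best achievable order of $R(t)$ is $(\log t)^{-1/d}$. It is attained by $T(t)\sim(\log t)^{-1/d}$, and also by geometric cooling tuned to the horizon.

The two features of (1) have different sources. Accuracy $\delta$ requires rearranging blocks of side $1/\delta$, across barriers of height $\delta^{1-d}$. These crossings count only when $T\le\delta$, since at higher temperatures entropy can outweigh a cost advantage of $\delta$ per site.

Section 6 treats other graphs of bounded degree, and Section 7 treats a spin glass.

**Background**

Cooling conditions for a fixed landscape were obtained by Geman and Geman [3], Hajek [2], Tsitsiklis [4], and Holley and Stroock [5]. Catoni [6] found the optimal finite-time exponent and showed the merit of geometric schedules. All of these results involve constants of the landscape. Dependence on size has been studied for particular problems, for example matchings by Sasaki and Hajek [7] and independent sets by Chen, Mikulincer, Reichman and Wein [8].

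Logarithmic decay of the residual energy was observed numerically by Grest, Soukoulis and Levin [9]. Huse and Fisher [10] argued heuristically for a law $(\log t)^{-\zeta}$, with two-level systems forcing $\zeta\le2$. The barrier $\delta^{1-d}$ is that of a critical droplet in a field $\delta$, as in Schonmann's work on the Ising model at fixed temperature [11].

Our upper bound builds on two known ideas. One is the decay of free energy, used for infinite lattices by Holley [12] and for slowly mixing finite chains by Liu, Mohanty, Raghavendra, Rajaraman and Wu [13]. The other is the cutwidth bound for the spectral gap [14]. We know of no earlier two-sided estimate that is uniform in both the size and the schedule.

## 2 LOCAL COSTS AND THE BALANCE INEQUALITY

Consider a graph with $n$ sites and degrees at most $\Delta$, and fix $q\ge2$. Subsets of $\mathbb Z^d$ carry their nearest-neighbor edges.

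**Definition 1** *A local cost is a function*

$$W(\sigma)=\sum_x w_x(\sigma_x)+\sum_{xy}w_{xy}(\sigma_x,\sigma_y),\qquad \sigma_x\in\{1,\dots,q\},$$

*where the second sum is over edges and all terms take values in $[0,1]$.*

A *schedule* is a nonincreasing function $T:[0,\infty)\to(0,\infty)$. Following [1], its *order* is $\rho:=\sup\{c\ge0:\int_0^\infty\epsilon(t)^c\,dt=\infty\}$. Each site proposes each of its other $q-1$ values at rate one. A proposal leading from $\sigma$ to $\sigma'$ is accepted with probability

$$p_t(\sigma,\sigma'):=\epsilon(t)^{\max(0,\,W(\sigma')-W(\sigma))}.$$

We call $(EW(\sigma_t)-\min W)/n$ the *excess* at time $t$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$, $\Delta$ and $q$.

Let $\mu_t$ be the law of $\sigma_t$, and let $S$ denote entropy. The rates are reversible for $\pi_T:=e^{-W/T}/Z_T$. With $F(T):=-T\log Z_T\le\min W$, the relative entropy satisfies

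$$T\,\mathrm{KL}(\mu\,|\,\pi_T)=E_\mu W-TS(\mu)-F(T).\tag{3}$$

**Definition 2** *The flow along a transition is $\phi_t(\sigma,\sigma'):=\mu_t(\sigma)p_t(\sigma,\sigma')$. The imbalance is*

$$\mathcal E(t):=\sum_{\{\sigma,\sigma'\}}\Big(\sqrt{\phi_t(\sigma,\sigma')}-\sqrt{\phi_t(\sigma',\sigma)}\Big)^2,$$

*summed over unordered pairs that differ at one site.*

We also set

$$\mathcal F(t):=EW(\sigma_t)-\min W+T(t)\big(n\log q-S(\mu_t)\big).$$

The excess is at most $\mathcal F(t)/n$.

**Theorem 1 (Balance Inequality)** *Let $C_1:=1+\Delta+\log q$. For any initial law, if $s\le t$ and $T(s)\le1$, then*

$$\mathcal F(t)+4\int_s^tT(u)\mathcal E(u)\,du\le\mathcal F(s)\le C_1n.$$

**Proof:** Since $S\le n\log q$, lowering the temperature cannot increase $\mathcal F$. The evolution of $\mu_t$ contributes the derivative

$$T\sum_\sigma\dot\mu_t(\sigma)\log\frac{\mu_t(\sigma)}{\pi_T(\sigma)}=-T\sum_{\{\sigma,\sigma'\}}(a-a')\log\frac a{a'},$$

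where $a$ and $a'$ are the two flows between $\sigma$ and $\sigma'$. Now use $(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2$ and integrate. The last bound follows from Definition 1. ■

For positive orders, this gives the detailed order balance of [1] with an error that does not involve $n$.

**Corollary 1** *Let $\phi_\Gamma$ be the flow per site along a set $\Gamma$ of transitions, and let $\Gamma^*$ be the reversed set. If $T(s)\le1$ and $c>0$, then*

$$\int_s^t\epsilon^c\phi_\Gamma\,du\le2\int_s^t\epsilon^c\phi_{\Gamma^*}\,du+C_1/c.$$

**Proof:** From $a\le2a'+2(\sqrt a-\sqrt{a'})^2$ we get $\phi_\Gamma\le2\phi_{\Gamma^*}+4\mathcal E/n$. Since $\epsilon^c\le T/c$, Theorem 1 applies. ■

## 3 A SUFFICIENT COOLING CONDITION

We next show that a law with small imbalance is nearly optimal, provided the graph can be cut into small pieces. The algorithm does not need to know the pieces.

**Definition 3** *A set of sites has width at most $w$ if it can be ordered so that at most $w$ edges join any initial segment to the rest of the set. An $(m,k,w)$-partition divides all the sites into blocks of size at most $k$ and width at most $w$, with at most $m$ edges between different blocks.*

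**Example 1** Cut a finite subset of $\mathbb Z^d$ by a randomly shifted grid of cubes of side $\ell$. Each edge is cut with probability $1/\ell$. In lexicographic order, each axis-parallel line of a cube leaves an initial segment at most once. Hence there is a $(dn/\ell,\ \ell^d,\ d\ell^{d-1})$-partition. ■

**Lemma 1** *Suppose there is an $(m,k,w)$-partition, and let $C_0:=2\Delta+4+\log q$. At any time with $T\le1$,*

$$T\,\mathrm{KL}(\mu_t\,|\,\pi_T)\le2m+A\,T\mathcal E(t),\qquad A:=k^2e^{(2w+C_0)/T}.$$

**Proof:** Fix a block $B$ and the configuration outside it, and let $\pi$ be the conditional Gibbs law on $B$. Edges leaving $B$ now act as single-site terms. Let $\mathcal D$ be the Dirichlet form of the moves inside $B$.

We first recall the path argument of [14]. Join configurations $\sigma$ and $\tau$ of $B$ by correcting the sites in order. Let $\zeta^i$ agree with $\tau$ on the first $i$ sites and with $\sigma$ elsewhere, and let $\bar\zeta^i$ be the complementary mixture. Only edges leaving the initial segment change their total contribution, so

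$$\pi(\sigma)\pi(\tau)\le e^{2w/T}\pi(\zeta^i)\pi(\bar\zeta^i).$$

For each $i$ the map $(\sigma,\tau)\mapsto(\zeta^i,\bar\zeta^i)$ is a bijection. Every move has rate at least $e^{-(\Delta+1)/T}$. The Cauchy–Schwarz inequality along the paths therefore gives

$$\mathrm{Var}_\pi g\le k\,e^{(2w+\Delta+1)/T}\,\mathcal D(g).$$

On any finite probability space, $\mathrm{Ent}_\pi(g^2)\le(2+\log(1/\min\pi))\mathrm{Var}_\pi g$; see the appendix of [15]. Here $\log(1/\min\pi)\le k\log q+k(\Delta+1)/T$. Hence $\mathrm{Ent}_\pi(g^2)\le A\,\mathcal D(g)$.

Take $g^2$ to be the density of the conditional law of $\mu_t$, and average over the outside configuration. Write $\mathrm{KL}_B$ for the averaged conditional relative entropy. The averaged Dirichlet form is the part of $\mathcal E(t)$ due to moves in $B$. Thus

$$\sum_B\mathrm{KL}_B\le A\,\mathcal E(t).\tag{4}$$

Let $W_B$ be the sum of the cost terms that involve a site of $B$. Let $Z_B$ be the partition function of the terms lying entirely in $B$, and let $m_B$ count the edges leaving $B$. Each conditional partition function is at least $e^{-m_B/T}Z_B$, so

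$$T\,\mathrm{KL}_B\ge EW_B-TS(\sigma_B\,|\,\sigma_{B^c})+T\log Z_B-m_B.$$

Now $\sum W_B\ge W$, $\prod Z_B\ge Z_T$ and $\sum m_B\le2m$. By the chain rule, $\sum S(\sigma_B\,|\,\sigma_{B^c})\le S(\mu_t)$. Summing over the blocks and using (3) and (4) proves the lemma. ■

**Theorem 2** *Suppose there is an $(m,k,w)$-partition, and put $D:=2w+2\log k+C_0+1$. If $0<\delta\le1$ and*

$$\int_0^t1\{T(s)\le\delta\}\,\epsilon(s)^D\,ds\ge1,$$

*then for any initial law the excess at time $t$ is at most $2m/n+C\delta$.*

**Proof:** There is a time $s\le t$ with $T(s)\le\delta$ and $T(s)\mathcal E(s)\le C_1n\,\epsilon(s)^D$. Otherwise integration would contradict Theorem 1. At this time,

$$A\,T\mathcal E\le C_1n\,\epsilon(s)\le C_1n\delta.$$

By (3) and Lemma 1,

$$\mathcal F(s)\le T\,\mathrm{KL}(\mu_s\,|\,\pi_T)+Tn\log q\le2m+(C_1+\log q)n\delta.$$

Finally $\mathcal F(t)\le\mathcal F(s)$. ■

## 4 A COST FUNCTION WHICH ATTAINS THE BOUND

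In this section $d\ge2$, $q\ge d2^{d+2}$, and the start is uniform. We need a system that defeats both slow cooling and a sudden quench. Its optimal phase will be disfavored by entropy, and its cost advantage will be available only through long one-dimensional appendages.

Given $\delta\in(0,1]$, let $L$ be the least even integer with $L\ge K/\delta$, where $K\ge64$ is a large constant. The symbol $o(1)$ refers to $L\to\infty$ and is uniform over the schedules and times considered.

Take the cube $\Lambda=\{1,\dots,L\}^d$. Extend each of its $dL^{d-1}$ axis-parallel lines by $L$ sites at each end. Call each extension a *hair*, and call its site next to $\Lambda$ its *root*. There are $n=(2d+1)L^d$ sites. Only the edges along these lines interact.

Call a site *marked* if its value is $1$, and let $\eta$ be the indicator of the marked set. Give an edge the weight $J_{xy}=2$ if it lies within a hair, and $J_{xy}=1$ if it meets $\Lambda$. Define

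$$H(\eta):=\sum_{xy}J_{xy}|\eta_x-\eta_y|-h\sum_{y\text{ root}}\eta_y,\qquad h:=\frac1{10d}.\tag{5}$$

Up to an additive constant, $W=H/2$ is a local cost. We have $H(\emptyset)=0$. The minimum of $H$ is $-L^{d-1}/5$, attained when all sites are marked.

Put $b(s):=1/(2T(s))$. The marks form a Markov chain. A move that changes $H$ by $a$ has rate $e^{-b\max(0,a)}$ if it adds a mark, and $q-1$ times that rate if it removes one. For fixed $b$ the chain is reversible for the weights

$$\nu_b(\eta):=(q-1)^{-|\eta|}e^{-bH(\eta)}.$$

Two properties of hairs follow from (5), whatever the state of the cube.

(H1) If a marked hair site has an unmarked neighbor in its hair, removing its mark does not increase $H$.

(H2) If an unmarked hair site has no marked neighbor in its hair, marking it increases $H$.

Let $\Omega$ be the set of $\eta$ with at most $L^d/2$ marks in $\Lambda$, and let $\partial\Omega$ consist of those with exactly $L^d/2$. Finally, set

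$$b_*:=10d(2d+2)\log L,\qquad t_1:=\inf\{s\ge0:b(s)\ge b_*\},\qquad t_2:=t_1+2L^{d+1}.$$

These times may be infinite.

**Lemma 2** *For large $L$ and $b\ge b_*$,*

$$\nu_b(\Omega\setminus\{\emptyset\})\le e^{-b/4},\qquad \nu_b(\partial\Omega)\le e^{-bL^{d-1}/16}.$$

*If also $b\le2L$, then $\nu_b(\Omega^c)\le e^{-b/4}$.*

**Proof:** Let $P$ count the interacting edges whose ends disagree, and let $U$ be the marked part of $\Lambda$. Join each site of $U$ to each site of $\Lambda\setminus U$ by correcting coordinates in order. Each such path contains a disagreeing edge of the cube, and each edge lies on at most $L^{d+1}$ paths. Hence

$$|U|\le2LP\quad\text{whenever }|U|\le L^d/2.\tag{6}$$

A line with a marked root either contains a disagreeing edge or is entirely marked. So on $\Omega$ there are at most $2(P+d|U|/L)\le5dP$ marked roots, and $H\ge P/2$. On $\partial\Omega$, (6) gives $P\ge L^{d-1}/4$.

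The disagreeing edges determine $\eta$ up to complementation, so at most $2(dn)^p$ configurations have $P=p$. For large $L$ we have $dn\,e^{-b/4}\le1/4$. Thus, for $p_0\ge1$,

$$\sum_{p\ge p_0}2(dn)^pe^{-bp/2}\le e^{-bp_0/4},$$

which proves the first two bounds.

Outside $\Omega$, use $H\ge P-L^{d-1}/5$ and $(q-1)^{-|\eta|}\le e^{-L^d}$. The total weight there is at most $4\exp(-L^d+bL^{d-1}/5)$, which proves the third. ■

The next lemma controls the hairs however long the hot part of the schedule lasts.

**Lemma 3** *Let $s\le t_2$ be a finite time, and put $s_1:=\min(s,t_1)$. With probability $1-o(1)$, no hair is entirely marked at any time in $[s_1,s]$.*

**Proof:** Consider the contact process on a path of $L$ sites, with recovery rate $1$ and infection rate $3$ per infected neighbor. It is supercritical, since the critical rate is at most $2$ [16, Chapter VI]. By Durrett and Liu [17], its extinction time $\tau$ from full infection satisfies $E\tau\ge e^{cL}$ for large $L$. By monotonicity, $\Pr(\tau>ju)\le\Pr(\tau>u)^j$. Summing over $j$ gives

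$$\Pr(\tau\le u)\le u/E\tau\le ue^{-cL}.\tag{7}$$

Extend the annealing chain to negative times with $b=0$, for which the uniform law is stationary. In a given hair, each site becomes marked at rate at most $1$. By (H1), a site with an unmarked neighbor in the hair loses its mark at rate $q-1\ge7$. Before $t_1$, every hair site loses its mark at rate at least $\gamma:=e^{-4b_*}$.

The unmarked set of the hair can therefore be coupled to contain the above contact process, started empty at time $s_1-L/\gamma$ and given spontaneous infections at rate $\gamma$ per site until $s_1$.

In the graphical construction, consider the sites from which an infection path reaches time $s$. Read backward in time, they form a contact process started from full infection. By (7), the forward process is empty at time $s$ with probability at most

$$(L/\gamma+2L^{d+1})e^{-cL}+e^{-L}.$$

If it is nonempty at $s$, it is nonempty throughout $[s_1,s]$. Both $1/\gamma$ and the number of hairs are polynomial in $L$, so a union bound finishes the proof. ■

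Once the temperature is low, all the marks disappear.

**Lemma 4** *If $t_1<\infty$, then $\Pr(\eta_{t_2}=\emptyset)=1-o(1)$.*

**Proof:** Changes of $H$ are multiples of $h$. The expected number of uphill moves accepted during $[t_1,t_2]$ is therefore at most $2qnL^{d+1}e^{-hb_*}=O(1/L)$. So we may work with the chain that rejects all uphill moves.

Suppose a hair contains $j\ge1$ disagreeing edges. By (H2), at most $j$ of its sites can gain a mark. By (H1), at least $j/2$ lose their marks at rate $q-1$. Its number of marks thus has drift at most $-1$, so the hair becomes constant after an expected time at most $L$.

By Markov's inequality, every hair has become constant by time $t_1+L^{d+1}$, except with probability $O(1/L)$. By Lemma 3, with probability $1-o(1)$ each is unmarked when this happens. By (H2) it then stays unmarked.

With the hairs unmarked, consider

$$\Psi:=\sum_{x\in\Lambda\text{ marked}}2^{x_1+\cdots+x_d}.$$

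New marks appear only next to old ones, so they add at most $\frac52d\,\Psi$ to the drift of $\Psi$. A marked site that is maximal in the coordinatewise order has at least $d$ unmarked neighbors, so it loses its mark at rate $q-1$. Every marked site lies below a maximal one, so the maximal sites carry at least $2^{-d}\Psi$ of the sum. The drift is therefore at most

$$\Big(\tfrac52d-(q-1)2^{-d}\Big)\Psi\le-\Psi.$$

Since $\Psi\le2^{d(L+1)}$, a mark remains after a further time $L^{d+1}$ with probability at most $2^{d(L+1)}e^{-L^{d+1}}$. ■

The integral (1) enters only in showing that the marks do not come back.

**Lemma 5** *If $t>t_2$ and $I_t(\delta)\le1$, then $\Pr(\eta_t=\emptyset\mid\eta_{t_2}=\emptyset)=1-o(1)$.*

**Proof:** Let $M:=2dn\ge\max H$ and $b_j:=b_*+j/M$. Divide $[t_2,t]$ into the intervals on which $b_j\le b(s)<b_{j+1}$. On such an interval put

$$u_s(\eta):=e^{M(b(s)-b_j)}\nu_{b(s)}(\eta).$$

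The measure $u_s$ is invariant for the rates at time $s$, each of its coordinates is nondecreasing in $s$, and $u_s(\emptyset)\ge1$. So $u$ is a supersolution of the forward equation. If the chain begins the interval at $\emptyset$, its law is bounded throughout by $u_s\le e\,\nu_{b(s)}$.

By Lemma 2, it ends the interval in $\Omega\setminus\{\emptyset\}$ with probability at most $e^{1-b_j/4}$. If $b_j\le L$, the same bound holds for ending outside $\Omega$. If $b_j>L$, we bound the latter probability by the expected number of exits from $\Omega$. Exits occur only from $\partial\Omega$, at rate at most $n$.

The probability that some interval ends away from $\emptyset$ is thus at most

$$2\sum_{j\ge0}e^{1-b_j/4}+en\int_0^t1\{b(s)>L\}\,e^{-b(s)L^{d-1}/16}\,ds.$$

The sum is $O(Me^{-b_*/4})=o(1)$. When $b>L$ we have $T\le\delta$. Since $L\ge64/\delta$, we then also have

$$bL^{d-1}/16\ge L^d/32+\delta^{1-d}/T.$$

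Hence the second term is at most $en\,e^{-L^d/32}I_t(\delta)=o(1)$. ■

**Theorem 3** *Let $d\ge2$ and $q\ge d2^{d+2}$. For each $\delta\in(0,1]$, the local cost above, started uniformly, has excess at least $c\delta$ for every schedule and every time with $I_t(\delta)\le1$.*

**Proof:** If $t\le t_2$, then by Lemma 3, with probability $1-o(1)$ no hair is entirely marked at time $t$. Each marked root then comes with a disagreeing edge in its hair, so $H\ge0$. If $t>t_2$, then $H=0$ with probability $1-o(1)$ by Lemmas 4 and 5.

For $K$ large, in both cases $W-\min W\ge L^{d-1}/10$ with probability at least $1/2$. Divide by $n=(2d+1)L^d$. ■

## 5 THE NECESSARY AND SUFFICIENT CONDITION

**Theorem 4 (The Integral Test)** *Let $d\ge2$. For every schedule and every $t$,*

1. *$R(t)\le C\,r(t)$, and the same bound holds for any initial law;*
2. *if $q\ge d2^{d+2}$, then $R(t)\ge c\,r(t)$.*

**Proof:** Suppose $I_t(\delta)\ge1$. For the partition in Example 1, the number $D$ of Theorem 2 is at most $C_2\ell^{d-1}$, for a constant $C_2\ge1$. Take $\ell=\lfloor1/(C_2\delta)\rfloor$. If $\ell\ge1$, then $D\le\delta^{1-d}$, and the excess is at most $2d/\ell+C\delta$, which is of order $\delta$. If $\ell=0$ or $r(t)=1$, the trivial bound $R(t)\le1+d$ suffices. This proves 1).

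For 2), apply Theorem 3 with $\delta=r(t)/2$. ■

**Corollary 2** *Let $d\ge2$ and $q\ge d2^{d+2}$.*

1. *$R(t)\to0$ if and only if $T(t)\to0$ and $\rho=\infty$. Otherwise a single local cost has excess bounded away from zero at all times.*
2. *If $T(t)=\rho/\log(t+2)$ with $\rho\ge1$, then $c\rho^{-1/(d-1)}\le R(t)\le C\rho^{-1/(d-1)}$ for all large $t$.*
3. *For large $t$, every schedule has $R(t)\ge c(\log t)^{-1/d}$. The schedule $T(s)=(\log(s+2))^{-1/d}$ and the geometric schedule $T(s)=t^{-s/t}$ both have $R(t)\le C(\log t)^{-1/d}$.*

**Proof:**

1. If $T\to0$ and $\rho=\infty$, then $I_\infty(\delta)=\infty$ for every $\delta$, so $r(t)\to0$. If $T\not\to0$, then $I_\infty(\delta)=0$ for small $\delta$. If $\rho<\infty$, then $I_\infty(\delta)\to0$ as $\delta\to0$, by dominated convergence. In both of these cases Theorem 3 applies with one fixed $\delta$.

2. Here $I_\infty(\delta)=\infty$ when $\delta^{1-d}\le\rho$, and $I_\infty(\delta)\le1/2$ when $\delta^{1-d}\ge2\rho$.

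3. Always $I_t(\delta)\le t\exp(-\delta^{-d})$, so $r(t)\ge(\log t)^{-1/d}$. Now take $\delta=2(\log t)^{-1/d}$. For the first schedule, the integrand of (1) is at least $(t+2)^{-1/2}$ on $[t/2,t]$. The second spends a time $t\log2/\log t$ with $\delta/2\le T\le\delta$, where the integrand is at least $t^{-1/2}$. In both cases $I_t(\delta)\ge1$. ■

**Remark 1** These results also hold for periodic local costs on the infinite lattice, started uniformly. By time $t$, influence reaches a site from distance $\ell$ only through a time-ordered chain of $\ell$ proposals along a path. This has probability at most

$$(\Delta qt)^\ell/\ell!.\tag{8}$$

So the cost per site at time $t$, like the minimum cost per site, is the limit of its values in large cubes. Conversely, the system of Section 4 can be repeated with period $3L$. ■

## 6 ANNEALING ON OTHER GRAPHS

Let $\mathcal G$ be a class of finite graphs with degrees at most $\Delta$. Let $R_{\mathcal G}(t)$ be the supremum of the excess over all local costs on graphs in $\mathcal G$, started uniformly. Here $q\ge2$ is arbitrary. The following notion is due to Elek [18].

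**Definition 4** *The class $\mathcal G$ is hyperfinite if for every $\delta>0$ there is a $k$ such that each $n$-site graph in $\mathcal G$ can be cut into pieces of at most $k$ sites by deleting at most $\delta n$ edges.*

**Theorem 5**

1. *If $\mathcal G$ consists of planar graphs, then $R_{\mathcal G}(t)\le C\,r(t)$, with $d=2$ in (1).*
2. *If $\mathcal G$ is hyperfinite, then $R_{\mathcal G}(t)\to0$ for every schedule with $T(t)\to0$ and $\rho=\infty$.*
3. *If $\mathcal G$ is closed under subgraphs and is not hyperfinite, then $R_{\mathcal G}(t)$ is bounded away from zero, uniformly over all schedules and times.*

**Proof:**

1. A planar graph on $k$ sites has a set of $O(\sqrt k)$ sites whose removal leaves parts of size at most $2k/3$. Applying this recursively gives blocks of size at most $\ell^2$ with $O(\Delta n/\ell)$ edges between them [19]. Ordering each block by the same recursion gives width $O(\Delta\ell)$. Now argue as in Theorem 4.

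2. Apply Theorem 2 with $m=\delta n$ and $w=\Delta k$.

3. Let $\alpha$ be a value of $\delta$ for which Definition 4 fails. For every $k$, some nonempty graph in $\mathcal G$ has at least $\alpha|U|$ edges leaving each set $U$ of at most $k$ sites. Otherwise we could remove violating sets one after another and satisfy the definition.

   Let $u$ be a function on this graph supported on at most $k$ sites. Summing over the level sets of $u^2$ gives $\sum_{xy}|u_x^2-u_y^2|\ge\alpha\sum_xu_x^2$. By the Cauchy–Schwarz inequality,

   $$\sum_{xy}(u_x-u_y)^2\ge\frac{\alpha^2}{2\Delta}\sum_xu_x^2.\tag{9}$$

   Take $W=\sum_{xy}1\{\sigma_x\ne\sigma_y\}$, whose minimum is zero. We use a spectral argument of the kind found in Lyons and Nazarov [20]. By symmetry, $f_x:=1\{\sigma_t(x)=1\}-1/q$ has mean zero and variance $v=(q-1)/q^2$. It is a function of independent data attached to the sites, namely their initial values, proposals and acceptance variables.

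   Let $g_x$ be the conditional expectation of $f_x$ given the data within distance $\ell$ of $x$. By (8), $\|f_x-g_x\|_2\to0$ as $\ell\to\infty$, uniformly over graphs. Take $k$ larger than the size of any ball of radius $\ell$, and expand the $g_x$ in an orthonormal product basis. The constant coefficient vanishes. Every other coefficient, as a function of $x$, is supported in a ball of radius $\ell$. Applying (9) to each coefficient and summing gives

   $$\sum_{xy}\|g_x-g_y\|_2^2\ge\frac{\alpha^2}{2\Delta}\sum_x\|g_x\|_2^2.$$

   Since $EW(\sigma_t)\ge\sum_{xy}\|f_x-f_y\|_2^2$, letting $\ell\to\infty$ yields $R_{\mathcal G}(t)\ge\alpha^2v/(2\Delta)$. ■

Thus, on planar graphs of bounded degree, annealing reaches expected cost $\min W+\delta n$ with an expected number $n\exp(O(\delta^{-2}))$ of proposals. Algorithms that compute a decomposition, such as Baker's [21], have a better dependence on $\delta$. By Corollary 2, when $\Delta\ge4$ and $q\ge32$, no nonincreasing schedule can improve the exponent $\delta^{-2}$.

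## 7 THE RESIDUAL ENERGY OF A SPIN GLASS

The cost (5) was designed to be difficult. We now show that the cooling condition of Corollary 2 is also exact for a natural random model with two values per site. On a cube in $\mathbb Z^d$, let

$$W(\sigma)=-\sum_{xy}J_{xy}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\qquad\sigma_x=\pm1,$$

where all $J_{xy}$ and $h_x$ are independent and uniform on $[-\frac12,\frac12]$. Up to a constant this is a local cost. Start uniformly, average the excess over the disorder, and let $\bar R(t)$ be its upper limit as the cube grows.

**Theorem 6**

1. *Let $d\ge2$ and $T(t)\to0$. Then $\bar R(t)\to0$ if and only if $\rho=\infty$.*
2. *For $d\ge1$ and large $t$, every schedule has $\bar R(t)\ge c(\log t)^{-2}$.*
3. *For $d\ge1$ and large $t$, some constant temperature, depending on $t$, gives $\bar R(t)\le C(\log t)^{-2/(2d-1)}$.*

*In particular, the optimal order for $d=1$ is $(\log t)^{-2}$.*

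**Proof:** For both lower bounds we use translates of a fixed finite region, placed on a grid so that no two are adjacent. Improvements made in different regions add. It therefore suffices to bound from below the expected improvement available in one region.

*Proof of 1).* Sufficiency follows from the first part of Theorem 4. For necessity, choose a positive integer $D$ with $\int_0^\infty\epsilon^{D/4}dt<\infty$. Take a cube of even side $L\ge8\max(D,d)$, and put

$$k=L^d,\qquad a=\frac1{20k},\qquad\kappa=\frac a{4d+4}.$$

With positive probability its internal couplings lie in $[\frac14,\frac14+\kappa]$, its fields lie in $[\kappa,2\kappa]$, and the couplings leaving it have modulus at most $\kappa$. Assume this.

Let $j$ count the plus spins of the cube and $P$ its disagreeing internal edges. A flip that changes $P$ by $p$ changes $W$ by an amount within $a$ of $p/2$, whatever the outside spins. By (6), $j=k/2$ forces $P\ge D$.

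If $0<j<k/2$ and $P<D$, some plus spin can flip without increasing $P$. Indeed, in each coordinate direction fewer than $D$ slices contain a disagreeing edge, and fewer than $L/2$ slices are all plus. So some slice is all minus. Choose a connected plus component, and orient each axis from it toward the corresponding slice. A maximal site of the component then has $d$ minus neighbors in the cube.

Put $\theta=\epsilon^{2a}$ and

$$\psi:=\epsilon^{(D-P)/4}(1-\theta^j).$$

For small $\epsilon$ and $P<D$, lowering $\epsilon$ does not increase $\psi$. When also $0<j<k/2$, measure the drift of $\psi$ in units of $\epsilon^{(D-P)/4}$.

- The flip just found has rate at least $\epsilon^a$, and contributes at most $-\frac12\epsilon^{-a}\theta^j$.
- Any other flip with $p\le0$ contributes at most $\theta^j$.
- A flip with $p\ge1$ contributes at most $\epsilon^{p/2-a-p/4}\le\theta^j$.

So the drift is nonpositive for small $\epsilon$. At $j=0$ the drift of $\psi$ is at most $k\epsilon^{D/4}$. When $P$ first reaches or exceeds $D$, we have $\psi\ge1/2$.

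By optional stopping, a cube that is all minus at a late time $t_0$ ever has $P\ge D$ with probability at most $2k\int_{t_0}^\infty\epsilon^{D/4}dt\le1/2$. It is all minus at $t_0$ with probability at least $2^{-k}e^{-kt_0}$. Hence $j<k/2$ for all $t\ge t_0$, with probability bounded below.

In that case, making the cube all plus lowers $W$ by at least $\kappa L^d-4d\kappa L^{d-1}\ge\kappa L^d/2$. Thus $\liminf\bar R(t)>0$.

*Proof of 2).* We make the two-level mechanism of [10] rigorous. Put $\delta=1/\log t$. Take adjacent sites $x,y$, and call their other $4d-2$ neighbors *guards*. Require the following.

- Every guard has its field in $[0.49,0.5]$, and $J_{xy}\in[0.1,0.101]$.
- The field $h_x$, and all other couplings meeting $x$, $y$ or a guard, have modulus at most $10^{-4}/d$.
- The sum $g$ of $h_x$, $h_y$ and the couplings from the pair to the guards lies in $[\delta,2\delta]$.

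These conditions have probability at least $c\delta$, and for large $t$ they imply $|h_y|\le10^{-3}$. When $x$ and $y$ agree, each flips at a rate between $\epsilon^{0.21}$ and $\epsilon^{0.19}$. When they disagree, each flips at rate one.

Let $u:=E(2-\sigma_x-\sigma_y)/4$, so that $u(0)=1/2$. Then $2\dot u$ is the flow out of the state $++$ minus the flow out of $--$. Also $\Pr(++)\ge1-2u$ and $\Pr(--)\le u$. Fix a small constant $\epsilon_0$, and divide $[0,t]$ into three stages.

While $\epsilon\ge\epsilon_0$, we have $\dot u\ge\epsilon^{0.21}(1-2u)-\epsilon^{0.19}u$. Hence $u\ge\epsilon_0^{0.02}/3$ during this stage.

Next suppose $t^{-10}\le\epsilon<\epsilon_0$. A guard flips to plus at rate one, and to minus at rate at most $\epsilon^{0.9}$. So some guard is minus with probability at most $4dv$, where

$$\dot v=\epsilon^{0.9}-v,\qquad v(0)=1.$$

Since $\epsilon$ is nonincreasing, $v\ge\epsilon^{0.9}$ and $\int_0^\infty(v-\epsilon^{0.9})\,ds\le1$.

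When all guards are plus, the exit rate from $--$ is $\epsilon^{-2g}\le e^{40}$ times that from $++$. Thus, whenever $u\le c_1:=1/(4+2e^{40})$, and for $\epsilon_0$ small,

$$\dot u\ge\tfrac12\epsilon^{0.21}-4d\,\epsilon^{0.19}v\ge-4d\,\epsilon_0^{0.19}(v-\epsilon^{0.9}).$$

Throughout this stage, therefore,

$$u\ge\min(c_1,\epsilon_0^{0.02}/3)-4d\,\epsilon_0^{0.19},$$

which is a positive constant for $\epsilon_0$ small.

Finally, when $\epsilon<t^{-10}$ we have $\dot u\ge-t^{-1.9}$, so the further loss is at most $t^{-0.9}$.

Hence, with probability at least $c$, the pair is not $++$ at time $t$. Setting the guards and then the pair to plus lowers $W$ by at least $2\delta$. Together with the probability $c\delta$ of the disorder, this gives $\bar R(t)\ge c\delta^2$.

*Proof of 3).* Take $T=K(\log t)^{-1/(2d-1)}$, and use Example 1 with $\ell=\lceil T^{-2}\rceil$. For $K$ large, the constant $A$ of Lemma 1 is at most $\sqrt t$. By Theorem 1, $T\mathcal E(s)\le C_1n/t$ at some time $s\le t$. At constant temperature the relative entropy is nonincreasing, so

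$$T\,\mathrm{KL}(\mu_t\,|\,\pi_T)\le CnT^2.$$

Apply (3) at $T$ and at $2T$, and eliminate $S(\mu_t)$. Since $F'(u)=-S(\pi_u)$ and $F(0+)=\min W$, we obtain

$$EW(\sigma_t)-\min W\le2T\,\mathrm{KL}(\mu_t\,|\,\pi_T)+\int_0^{2T}S(\pi_u)\,du.$$

Given the rest of the disorder, $\pi_u(\sigma_x=1)=1/(1+e^{-2(h_x-z)/u})$ for some $z$ that does not depend on $h_x$. Integrating over $h_x$ shows that the entropy of $\sigma_x$ has mean at most $Cu$. By subadditivity, $S(\pi_u)$ has mean at most $Cnu$. Thus $\bar R(t)\le CT^2$. ■

## 8 Conclusions

The balance of flows behind the theory of recurrence orders survives the passage to arbitrarily large systems. Hajek's single depth does not. In the worst case on $\mathbb Z^d$, with $d\ge2$ and enough values per site, each accuracy $\delta$ has its own depth of order $\delta^{1-d}$, and only time spent at temperatures of order $\delta$ or less counts toward crossing it. This determines the performance of every nonincreasing schedule up to constant factors.

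Several questions remain open. We have not shown that reheating cannot improve the exponent $1/d$, nor that this exponent is sharp for two-valued spins or for one fixed translation-invariant cost. For the spin glass with $d\ge2$, a gap remains between the exponents $2/(2d-1)$ and $2$.
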